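\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title{Weighted triangles with and without geometry: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Michielan, Litvak and Stegehuis proposed to detect geometry in a network by the statistic $W$, which counts each triangle with weight one over the product of its three degrees. They argued that $W$ stays bounded in the scale-free inhomogeneous random graph (IRG) and grows linearly in its geometric counterpart (GIRG). We give a short, elementary proof of this separation that works directly with the observed degrees. In the IRG with independent, identically distributed positive weights, $\E[W]\le 1/6$ for every network size $n$. In the GIRG of fixed dimension, with weights that also have finite mean and are bounded away from zero, $W\ge\delta n$ with high probability for an explicit $\delta>0$. Both results cover the Pareto weights of the original paper. That paper also displays the bound $1/6$ as holding with high probability. We show that in this form it is false, for $1/6$ and for every other constant.
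\end{abstract}
\maketitle

\section{Introduction}

Many network models place the vertices in a hidden space and favor connections between nearby points. The hyperbolic random graph~\cite{krioukov2010} and the geometric inhomogeneous random graph (GIRG)~\cite{bringmann2019} combine this mechanism with power-law degrees. Since the positions are rarely observed, one would like to recognize such geometry from the edges alone. Triangles are a natural candidate, but hubs also create many triangles in models that have no geometry.

Michielan, Litvak and Stegehuis~\cite{michielan2022} addressed this by dividing the contribution of each triangle by the product of its degrees. Their main result is that the resulting statistic $W$ remains bounded in the inhomogeneous random graph (IRG), and grows linearly in the GIRG. To derive it, they replace the degrees by the hidden vertex weights. They estimate the mean of this proxy in both models by integrating over the weights, and bound its variance in the GIRG by going through the ways in which two triangles can overlap. Finally, they return to $W$ on the grounds that degrees concentrate around weights. This last step is not proved, and it is not immediate: $W$ emphasizes vertices of bounded weight, whose degrees do not concentrate.

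Later work uses the weight-based statistic to find a planted geometric community~\cite{bet2023}, and studies detection when the geometry is weak~\cite{michielan2025}. Linear growth of $W$ can also be approached through the local limit theorem for spatial random graphs~\cite{hofstad2023}. That theorem is a much heavier tool, and local limits do not see the bounded number of weighted triangles in the IRG.

In this paper we prove the separation for $W$ itself, with one idea for each model. In the IRG, we bound $6\,\E[W]$ by the expected number of fixed points of a random non-increasing map, and such a map has at most one. In the GIRG, we use that every graph with $O(n)$ edges and $\Omega(n)$ disjoint triangles has $W=\Omega(n)$. The proof needs no proxy, no integral over the weight distribution, no analysis of overlapping triangles and no variance of $W$. It applies to independent, identically distributed (i.i.d.) positive weights, which in the GIRG must have finite mean and be bounded away from zero.

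One part of the original statement needs a correction. The main text of Ref.~\cite{michielan2022} displays $W\le 1/6$ as holding with high probability in the IRG, whereas its appendices and discussion work with a bound on the mean, followed by Markov's inequality. We prove the bound on the mean, with the same constant, and we disprove the displayed version.

\paragraph*{Notation.}
An event holds with high probability (w.h.p.) if its probability tends to one as the number of vertices $n$ grows, with all model parameters fixed. We write $d_i$ for the degree of vertex $i$, and $m$ for the number of edges.

\section{Models}

We use the two models of Ref.~\cite{michielan2022}. The vertices $1,\dots,n$ carry weights $h_1,\dots,h_n$, which are independent copies of a positive random variable $h$. Unless stated otherwise, we assume only that
\begin{equation}\label{eq:weights}
h\ge h_0>0,\qquad \mu=\E[h]<\infty .
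\end{equation}
This includes the case treated in Ref.~\cite{michielan2022}, where $h$ has a Pareto density proportional to $u^{-\tau}$ for $u>h_0$, with $\tau\in(2,3)$.

In the IRG, given the weights, each pair $\{i,j\}$ is an edge independently with probability $p(h_i,h_j)$, where
\begin{equation}\label{eq:IRG}
p(u,v)=\min\Big(\frac{uv}{\mu n},1\Big).
\end{equation}

In the GIRG, the vertices also receive independent uniform positions $x_i$ on the torus $[0,1]^d$ with the infinity norm, independently of the weights. Given weights and positions, each pair is an edge independently with probability
\begin{equation}\label{eq:GIRG}
p_{ij}=K_2\min\Big(\frac{h_ih_j}{\mu n\,\|x_i-x_j\|^d},1\Big)^{\gamma}.
\end{equation}
Here $d\ge1$, $\gamma\in(1,\infty]$ and $K_2\in(0,1]$ are fixed. For $\gamma=\infty$ we read $\min(t,1)^\gamma$ as $\mathbf 1_{\{t\ge1\}}$, and $1/\gamma$ as $0$. Reference~\cite{michielan2022} takes $K_2=(1-1/\gamma)2^{-d}$.

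\section{Weighted triangles}

The statistic of Ref.~\cite{michielan2022} is
\begin{equation}
W=\sum_{i<j<k}\frac{\mathbf 1_{\{i,j,k\text{ form a triangle}\}}}{d_id_jd_k},
\end{equation}
where triples that do not form a triangle contribute zero.

\begin{theorem}
\emph{(a)} In the IRG, for every $n$,
\begin{equation*}
\E[W]\le 1/6,
\end{equation*}
so that $\P(W\ge t)\le 1/(6t)$ for all $t>0$. This holds for any law of $h$ on $(0,\infty)$ and any constant $\mu>0$ in \eqref{eq:IRG}.

\emph{(b)} In the GIRG, under \eqref{eq:weights}, there is a constant $\delta>0$ such that
\begin{equation*}
W\ge\delta n\quad\text{w.h.p.}
\end{equation*}
\end{theorem}

Consequently, the test that reports geometry when $W\ge t_n$ is correct w.h.p.\ in both models whenever $t_n\to\infty$ and $t_n/n\to0$. This includes the thresholds $n^\alpha$, $0<\alpha<1$, proposed in Ref.~\cite{michielan2022}.

The intuition for (a) comes from random walks. The quantity $6W$ is the sum, over all starting vertices, of the probability that a simple random walk is back after three steps. We compare this with a walk on the \emph{weights}, which moves from $u$ to the weight of a typical neighbor of a vertex of weight $u$. Because of the cutoff in \eqref{eq:IRG}, heavier vertices have lighter neighbors. Each step therefore reverses the order of the weights, and so do three steps. Hence at most one starting point can return. Appendix~\ref{app:IRG} makes this precise.

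For (b), suppose that a graph contains $T\ge1$ vertex-disjoint triangles, and let $g$ be the geometric mean of the degrees of their $3T$ vertices. These degrees sum to at most $2m$. The inequality of arithmetic and geometric means gives $g\le 2m/(3T)$. Applied to the $T$ corresponding terms of $W$, it also gives $W\ge T/g^{3}$. Thus, in any graph,
\begin{equation}\label{eq:key}
W\ \ge\ \frac{27\,T^4}{(2m)^3}.
\end{equation}
It remains to check that in the GIRG, w.h.p., $T$ can be taken linear in $n$ while $m=O(n)$. Appendix~\ref{app:GIRG} does this with two applications of Chebyshev's inequality.

Finally, the boundedness in (a) cannot be strengthened to a constant bound that holds w.h.p.

\begin{proposition}
In the IRG, under \eqref{eq:weights}, every constant $C$ satisfies $\liminf_{n\to\infty}\P(W>C)>0$.
\end{proposition}

The reason is that a triangle which forms a whole component contributes $1/8$ to $W$, so two of them already give $W>1/6$. Appendix~\ref{app:poisson} shows that any fixed number of such components appears with probability bounded away from zero. The Theorem does not depend on this Proposition.

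\section{Conclusion and discussion}

We have shown that weighted triangles, computed from the observed degrees, separate the IRG from the GIRG. The proof does not use the power law. It also bypasses the estimate $\Var[W]=O(n)$ stated in Ref.~\cite{michielan2022}, about which we make no claim.

The proof of (a) uses only that $p$ is positive and continuous, and that $p(u',v)/p(u,v)$ is non-increasing in $v$ when $u<u'$. This is also true for $p(u,v)=1-e^{-uv/s}$ with any $s>0$, because $t/(e^t-1)$ is decreasing. Hence $\E[W]\le1/6$ also holds in the infinite-mean model of Catanzaro, van der Hofstad and Garlaschelli~\cite{catanzaro2026}, which has no geometry although its average clustering does not vanish.

Inequality \eqref{eq:key} also shows a limitation of the statistic. Any network with bounded average degree and linearly many disjoint triangles has $W=\Omega(n)$, whatever produced the triangles. This confirms the expectation of Ref.~\cite{michielan2022} for household models, provided that the average degree is bounded and linearly many disjoint households are cliques of size at least three.

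\appendix

\section{Upper bound for $\E[W]$ in IRGs}\label{app:IRG}

We prove part (a). Fix $\mu$ and $n\ge3$; for smaller $n$ we have $W=0$. The conditional mean of $W$ given the weights is a polynomial in the numbers $p(h_i,h_j)$, so it is a bounded continuous function of the weights. By rounding the weights and using bounded convergence, we may therefore assume that $h$ takes values in a finite set $S\subset(0,\infty)$, each with positive probability. For $u,v\in S$, put
\begin{equation*}
\pi(u)=\E[p(u,h)],\qquad Q(u,v)=\frac{p(u,v)\,\P(h=v)}{\pi(u)} .
\end{equation*}
The rows of $Q$ sum to one.

\paragraph*{Step 1: $6\,\E[W]\le\tr Q^3$.}
Condition on $h_1,h_2,h_3$ and on the event that $1,2,3$ form a triangle, and write $\E'$ for the conditional expectation. For $i\le3$ we then have $d_i=2+X_i$, where $X_i$ is binomial with parameters $n-3$ and $\pi_i=\pi(h_i)$. Let $(n)_3=n(n-1)(n-2)$. Since $d_i^3\ge(X_i+1)(X_i+2)(X_i+3)$, a standard computation of inverse binomial moments~\cite{chao1972} gives
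\begin{align*}
\E'[d_i^{-3}]
&\le\sum_{k=0}^{n-3}\binom{n-3}{k}\frac{\pi_i^k(1-\pi_i)^{n-3-k}}{(k+1)(k+2)(k+3)}\\
&=\frac{1}{(n)_3\,\pi_i^3}\sum_{\ell=3}^{n}\binom{n}{\ell}\pi_i^{\ell}(1-\pi_i)^{n-\ell}
\le\frac{1}{(n)_3\,\pi_i^3}.
\end{align*}
By H\"older's inequality, which needs no independence between the degrees,
\begin{equation*}
\E'\Big[\frac{1}{d_1d_2d_3}\Big]\le\frac{1}{(n)_3\,\pi_1\pi_2\pi_3}.
\end{equation*}
There are $(n)_3/6$ triples of vertices, so
\begin{equation}\label{eq:trace}
6\,\E[W]\le\E\Big[\frac{p(h_1,h_2)\,p(h_2,h_3)\,p(h_3,h_1)}{\pi(h_1)\,\pi(h_2)\,\pi(h_3)}\Big]=\tr Q^3 .
\end{equation}

\paragraph*{Step 2: $\tr Q^3\le1$.}
Let $u<u'$. As $v$ increases, the ratio $p(u',v)/p(u,v)$ equals first $u'/u$, then $\mu n/(uv)$, and then $1$. It is thus non-increasing in $v$, and so is $Q(u',v)/Q(u,v)$. Hence the differences $Q(u',v)-Q(u,v)$ are first nonnegative and then nonpositive. They sum to zero, so their partial sums are nonnegative. In other words,
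\begin{equation*}
F(u,t)=\sum_{v\le t}Q(u,v)
\end{equation*}
is non-decreasing in $u$.

We now use the quantile coupling, familiar from monotone and anti-monotone Markov chains~\cite{daley1968,haggstrom1998}. For $U$ uniform on $(0,1)$, define
\begin{equation*}
f(u)=\min\{t\in S: F(u,t)\ge U\}.
\end{equation*}
This random map is non-increasing, and $\P(f(u)=v)=Q(u,v)$. Let $\phi$ be the composition of three independent copies of $f$. Then $\P(\phi(u)=u)=Q^3(u,u)$, and $\phi$ is again non-increasing. Two fixed points $u<u'$ would give $u=\phi(u)\ge\phi(u')=u'$, which is impossible. Therefore
\begin{equation*}
\tr Q^3=\E\big[\#\{u\in S:\phi(u)=u\}\big]\le1 .
\end{equation*}
Together with \eqref{eq:trace}, this gives $\E[W]\le1/6$. The tail bound is Markov's inequality. \hfill$\square$

\section{Lower bound for $W$ in GIRGs}\label{app:GIRG}

We prove part (b) by bounding the two quantities in \eqref{eq:key}. Triangles at distance $O(n^{-1/d})$ also drive the lower bounds in Refs.~\cite{bringmann2019,michielan2022}, and both papers compute the marginal edge probability used in Step~2. Second-moment counts of local configurations are standard for random geometric graphs~\cite{penrose2003}.

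\paragraph*{Step 1: many disjoint triangles.}
Put $a=h_0^2/\mu$, and divide the torus into $M=\lceil(n/a)^{1/d}\rceil^d$ equal cubic cells. Then $n/M\to a$. Two vertices in the same cell satisfy $\|x_i-x_j\|^d\le1/M\le a/n$. By \eqref{eq:GIRG}, they are joined with probability exactly $K_2$, whatever their weights.

Let $Y_c$ indicate that cell $c$ contains exactly three vertices and that these form a triangle. The $T=\sum_cY_c$ triangles found in this way are vertex-disjoint. With $q=(aK_2)^3e^{-a}/6$, we have for $c\ne c'$
\begin{align*}
\E[Y_c]&=\binom n3\frac{K_2^3}{M^3}\Big(1-\frac1M\Big)^{n-3}\to q,\\
\E[Y_cY_{c'}]&=\binom n3\binom{n-3}3\frac{K_2^6}{M^6}\Big(1-\frac2M\Big)^{n-6}\to q^2 .
\end{align*}
Thus $T/M$ has mean tending to $q$ and variance tending to zero. By Chebyshev's inequality,
\begin{equation}\label{eq:T}
T\ge \frac{qn}{2a}\quad\text{w.h.p.}
\end{equation}

\paragraph*{Step 2: few edges.}
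Let $\P_h$, $\E_h$ and $\Var_h$ refer to conditioning on all the weights. The variable $(2\|x_i-x_j\|)^d$ is uniform on $[0,1]$. With $\kappa=2^dK_2/(1-1/\gamma)$, the probability of the edge $\{i,j\}$ under $\P_h$ is therefore at most
\begin{equation*}
K_2\int_0^\infty\min\Big(\frac{2^dh_ih_j}{\mu n\,s},1\Big)^\gamma ds=\kappa\,\frac{h_ih_j}{\mu n}.
\end{equation*}
On the torus, the differences $x_j-x_i$ belonging to two distinct pairs are independent, even when the pairs share a vertex. So the edge indicators are pairwise independent under $\P_h$, and
\begin{equation*}
\Var_h[m]\le\E_h[m]\le\frac{\kappa}{2\mu n}\Big(\sum_ih_i\Big)^2 .
\end{equation*}
By the law of large numbers, the right side is at most $\tfrac34\kappa\mu n$ w.h.p. For such weights, Chebyshev's inequality gives $\P_h(m>\kappa\mu n)\le12/(\kappa\mu n)$. Hence
\begin{equation}\label{eq:m}
m\le\kappa\mu n\quad\text{w.h.p.}
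\end{equation}

Substituting \eqref{eq:T} and \eqref{eq:m} into \eqref{eq:key}, we obtain $W\ge\delta n$ w.h.p., with
\begin{equation*}
\delta=\frac{27\,q^4}{128\,a^4(\kappa\mu)^3}>0 .
\end{equation*}
This completes the proof of the Theorem. \hfill$\square$

\paragraph*{Remark on hyperbolic random graphs.}
The exact form of \eqref{eq:GIRG} is not needed. Suppose that $\sum_ih_i=O(n)$ w.h.p., and that for fixed $c\in(0,1]$, $C<\infty$ and $\gamma>1$,
\begin{equation*}
c\,\mathbf 1_{\{\|x_i-x_j\|^d\le c/n\}}\le p_{ij}\le C\min\Big(\frac{h_ih_j}{n\|x_i-x_j\|^d},1\Big)^\gamma .
\end{equation*}
Assign one uniform variable to each pair, and compare it with all three expressions. This places the graph between a subgraph, to which Step~1 applies, and a supergraph, to which Step~2 applies with different constants. So \eqref{eq:key} again gives $W\ge\delta n$ w.h.p., for some $\delta>0$. These conditions hold throughout the GIRG class of Bringmann, Keusch and Lengler~\cite{bringmann2019}. They show that the threshold hyperbolic random graph with power-law exponent above $2$ belongs to this class, with $d=1$ and the angular coordinates as positions.

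\section{No constant bound for $W$ in IRGs}\label{app:poisson}

We prove the Proposition. Choose $H$ with $\P(h\le H)>0$. Let $N$ count the components that are triangles and whose three weights are at most $H$. Then $W\ge N/8$.

Fix $r\ge1$. There are $(1+o(1))n^{3r}/6^r$ ordered lists of $r$ disjoint triples. Take the list formed by the vertices $1,\dots,3r$, and condition on their weights, all at most $H$. For large $n$, the $r$ triangles are present with probability $\prod_{i\le3r}h_i^2/(\mu n)$. All other edges among these vertices are absent with probability $1-O(1/n)$. Each remaining vertex independently has a neighbor among them with probability
\begin{equation*}
s_n=\E\Big[1-\prod_{i\le3r}\big(1-p(h_i,h)\big)\Big],
\end{equation*}
where the average is over $h$ only. Dominated convergence, with bound $3rHh/\mu$, gives $ns_n\to\sum_{i\le3r}h_i$. The probability $(1-s_n)^{n-3r}$ that no edge leaves the $3r$ vertices therefore tends to $\prod_{i\le3r}e^{-h_i}$.

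Averaging over $h_1,\dots,h_{3r}$ and using bounded convergence, we find $\E[N(N-1)\cdots(N-r+1)]\to\lambda^r$, where
\begin{equation*}
\lambda=\frac16\Big(\frac{\E[h^2e^{-h}\mathbf 1_{\{h\le H\}}]}{\mu}\Big)^3>0 .
\end{equation*}
By the method of moments, $N$ converges in distribution to a Poisson variable $Z$ with mean $\lambda$. Hence $\liminf_n\P(W>C)\ge\P(Z>8C)>0$. \hfill$\square$

\end{document}
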